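\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Planted $k$-XOR hypothesis}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{Online Nonparametric Regression on a Time Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the optimal regret in online regression depends on running time when the benchmark is a fixed ReLU network applied to unknown Lipschitz functions of the separate coordinates. Suppose these functions have entropy exponent $p$, the network couples $k\ge3$ of its inputs, and $pk\ge4$. Then the best regret attainable in $n$ rounds and time $n^{O(n^\kappa)}$ has exponent
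\[
\max\Big\{\frac{p}{p+2},\ 1-\frac1p\Big(\kappa+\frac{2(1-\kappa)}{k}\Big)\Big\}.
\]
The upper bound is unconditional. The lower bound assumes that planted noisy $k$-XOR is hard below its conjectured threshold. The minimax rates of Rakhlin and Sridharan are the case $\kappa=1$, and the agreement they observed between online and i.i.d.\ regression persists at every running time.

Their phase transition does not stay in place. For a network that couples all $d\ge3$ coordinates, polynomial time moves it from $p=2$ to $p=4/d$. If the network is replaced by a smooth function, the minimax rate is attained in polynomial time.
\end{abstract}

\section{Introduction}

A forecaster in online regression sees a covariate $x_t$, commits to a prediction $\hat y_t$, and then learns the response $y_t$. No model is assumed to generate the data. After $n$ rounds the forecaster is judged by its regret
\[
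\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in\F}\sum_{t=1}^n(f(x_t)-y_t)^2
\]
against a class $\F$. Rakhlin and Sridharan \cite{RS14} showed that one number governs the answer. If the sequential entropy of $\F$ at scale $\beta$ is of order $\beta^{-p}$, the optimal rate is $n^{p/(p+2)}$ for $p<2$ and $n^{1-1/p}$ for $p>2$. The same rates hold for i.i.d.\ data under the corresponding entropy condition \cite{RST17}. Their generic forecaster evaluates a supremum over trees, and they proposed further relaxations as a route to efficient methods.

Later work has pursued efficiency one class at a time. Polynomial-time forecasters with optimal exponents are known for H\"older balls \cite{GG15}, for a range of Sobolev balls \cite{ZGGR21}, and for Besov balls \cite{LGW25}. These classes are convex. The generalized additive and compositional models that statisticians use to escape the curse of dimensionality \cite{HM07,SH20} are not. Take the functions
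\begin{equation}\label{eq:max}
x\mapsto\max\{h_1(x_1),\dots,h_d(x_d)\},\qquad x\in[0,1]^d,
\end{equation}
with $1$-Lipschitz $h_i$. Entropy gives regret $n^{1/3}$ in every fixed dimension. Treating them as arbitrary Lipschitz functions gives $n^{1-1/d}$ in polynomial time. Entropy does not say which rates between the two can be computed, or at what cost.

We answer this question for \eqref{eq:max} with $d\ge4$, and more generally with the maximum replaced by a ReLU network. For \eqref{eq:max}, the best exponent in time $n^{O(n^\kappa)}$ is $\max\{1/3,(1-\kappa)(1-2/d)\}$. To our knowledge, matching bounds on regret as a function of running time were not previously available for any nonparametric class with a computational gap.

The upper bound has the form of the chaining bound in \cite{RS14}, with entropy replaced by a larger quantity that depends on the time available. Two facts lead to it. First, each link of the chain is a short combination of rank-one tensors, although the outer function has kinks. Second, rank-one tensors of any order can be predicted online, on adversarial entries, at the rate suggested by the threshold for refuting random XOR formulas.

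We draw on several lines of work. Daniely, Linial and Shalev-Shwartz \cite{DLS13} derived sample--time trade-offs for improper learning from random constraint satisfaction. Barak and Moitra \cite{BM16} tied tensor prediction from random entries to XOR refutation. Online prediction of matrices was solved in \cite{HKS12}, and convex hierarchies were brought to online learning in \cite{RS15}. The subexponential refutation trade-off is due to Raghavendra, Rao and Schramm \cite{RRS17}. It was simplified by the Kikuchi matrices of \cite{WEM19,Has20}, extended to arbitrary hypergraphs with random signs in \cite{GKM22,HKM23}, and sharpened for random hypergraphs in \cite{SH26}. Those results concern a hypergraph that is independent of its signs. We need an inequality that holds along every sequence.

\section{Background}

Responses and predictions lie in $[-2,2]$, and $\Clip$ is the projection onto this interval. Besides forecasters, we consider \emph{estimators}. An estimator receives $n$ i.i.d.\ copies of a pair $(X,Y)$ and returns a function $\hat f$. Its excess risk is $\E(\hat f(X)-Y)^2-\inf_{f\in\F}\E(f(X)-Y)^2$, and its running time includes the evaluation of $\hat f$ at a point. Both kinds of procedure know $n$, may be randomized, and may predict outside $\F$.

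\begin{definition}
A procedure has \emph{budget} $\kappa\in[0,1]$ if it runs in time $n^{O(n^\kappa)}$. Thus budget $0$ is polynomial time. A forecaster \emph{attains exponent} $a$ if on every sequence its regret is at most $Cn^a$ with probability at least $2/3$. An estimator attains exponent $a$ if for every distribution its excess risk is at most $Cn^{a-1}$ with probability at least $2/3$.
\end{definition}

Let $(Z,\dist)$ be a metric space of dimension $p>0$ in the following sense. For each scale $\beta_j=2^{-j}$, $j\ge0$, there are a $\beta_j$-separated set $Z_j\subset Z$ of size $m_j\asymp\beta_j^{-p}$ and a map $\pi_j:Z\to Z_j$ that moves points by at most $\beta_j$. Both are computable in time $2^{O(j)}$. For example, $[0,1]^q$ with the metric $\|x-x'\|_\infty^\alpha$, $\alpha\le1$, has $p=q/\alpha$, and its Lipschitz functions are the $\alpha$-H\"older functions. Cantor sets give examples with $p<1$.

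Given a \emph{link} $\Phi:[-1,1]^d\to[-1,1]$, we study the following class on $Z^d$:
\[
\F=\big\{x\mapsto\Phi(h_1(x_1),\dots,h_d(x_d))\ :\ h_i:Z\to[-1,1]\text{ is $1$-Lipschitz}\big\}.
\]
Constants $c,C$ may depend on $Z,d,\Phi$, and $\tO$ hides a factor $C\log^Cn$.

\begin{definition}
Let $A_1,\dots,A_q$ be affine functions with rational coefficients. A \emph{cell} is the set of points of the cube at which their signs form a given pattern in $\{-,0,+\}^q$. A continuous function on the cube is \emph{piecewise affine} if, for some such family, it agrees on each cell with a rational affine function.

For $S\subseteq[d]$ let $\Phi_S(u)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\Phi(u_T,0)$, where the coordinates outside $T$ are set to zero. The \emph{order} of $\Phi$ is the largest $|S|$ with $\Phi_S\not\equiv0$.
\end{definition}

Every ReLU network with rational weights is piecewise affine. Since $\Phi=\sum_S\Phi_S$, a piecewise affine link of order $k$ can be written as
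\begin{equation}\label{eq:anova}
\Phi(u)=\sum_{|S|=k}\phi_S(u_S)
\end{equation}
with piecewise affine $\phi_S$. It is not a sum of functions of fewer variables.

The lower bound uses a standard planted problem. An instance on $m$ variables consists of $N$ pairs $(c_t,b_t)$, where the $c_t$ are independent uniform $k$-tuples of distinct elements of $[m]$. Under the \emph{null} law, the $b_t$ are independent fair signs. Under the \emph{planted} law, $z\in\{\pm1\}^m$ is uniform, and $b_t$ is $\prod_iz_{c_t(i)}$ flipped independently with probability $1/4$. An algorithm \emph{detects} if it tells the two laws apart with error probability tending to zero as $m\to\infty$.

\begin{hypothesis}
For all $\delta\in(0,1)$ and $\epsilon>0$, no randomized algorithm running in time $2^{m^\delta}$ detects from $N\le m^{\delta+(1-\delta)k/2-\epsilon}$ pairs.
\end{hypothesis}

For $k\ge3$ this says that the known spectral algorithms have the best possible exponent. It is supported by sum-of-squares lower bounds \cite{KMOW17}. See \cite{SOKB25,BH26} for discussion.

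\section{Main Results}

For a link of order $k$, put
\[
\theta=\kappa+\frac2k(1-\kappa),\qquad e(\kappa)=\max\Big\{\frac{p}{p+2},\ 1-\frac\theta p\Big\}.
\]
The value $e(1)$ does not depend on $k$ and is the exponent of \cite{RS14}.

\begin{theorem}\label{thm:upper}
Let $\Phi$ be piecewise affine of order $k\ge2$, with $pk\ge4$. For every $\kappa\in[0,1]$ there are
\begin{itemize}
\item a deterministic forecaster with budget $\kappa$ and regret $\tO(n^{e(\kappa)})$ on every sequence;
\item an estimator with budget $\kappa$ and excess risk $\tO(n^{e(\kappa)-1})$ with probability at least $1-1/n$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\Phi$ be piecewise affine of order $k\ge3$, let $p>0$, and let $\kappa\in[0,1)$. Under the planted $k$-XOR hypothesis, no forecaster and no estimator with budget $\kappa$ attains an exponent smaller than $e(\kappa)$.
\end{theorem}

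The lower bound applies to each such link, with no modification of the class. The next result shows that neither the condition $pk\ge4$ nor the kinks are incidental.

\begin{theorem}\label{thm:poly}
The following regret bounds are attainable in polynomial time.
\begin{itemize}
\item If $\Phi$ is piecewise affine, $d\ge2$ and $pd<4$: regret $\tO(n^{2pd/(3pd+4)})$ with probability $1-O(1/n)$ on each sequence. This exponent is less than $1/2$.
\item If $\Phi$ is $d$ times continuously differentiable and $p>0$: regret $\tO(n^{e(1)})$.
\end{itemize}
\end{theorem}

\begin{remark}
Without a time constraint, the curvature of the loss yields an exponent below $1/2$ exactly when $p<2$. For a piecewise affine link of order $d\ge3$, Theorems~\ref{thm:lower} and~\ref{thm:poly} show, under the hypothesis, that it does so in polynomial time exactly when $p<4/d$.
\end{remark}

\begin{remark}
Let $k\ge3$ and $pk\ge4$. The least $\kappa$ with $e(\kappa)=e(1)$ is $1$ if $p\ge2$, and otherwise it is
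\[
\kappa^*=\frac1{k-2}\Big(\frac{2pk}{p+2}-2\Big).
\]
When the data are i.i.d.\ and the regression function belongs to $\F$, least squares over a net attains exponent $p/(p+2)$, up to logarithms, with budget $p/(p+2)$. We have $\kappa^*>p/(p+2)$ whenever $pk>4$. In that range, competing with $\F$ has the same rate as estimating a member of $\F$, but takes strictly more time.
\end{remark}

\begin{remark}
We do not determine the exact exponent when $pk<4$. We also do not treat components $h_i$ of smoothness greater than one.
\end{remark}

We now deduce the theorems from lemmas that are stated in Sections~\ref{sec:chaining} and~\ref{sec:lower} and proved in the Appendix. We use the identity
\begin{equation}\label{eq:identity}
(a-y)^2-(b-y)^2=2(y-a)(b-a)-(b-a)^2 .
\end{equation}
Let $y\in[-2,2]$, $v\in\R$, $q=\Clip(v)$ and $g=(y-q)/4$. Then $|g|\le1$ and $g(v-q)\le0$. So for every real $b$,
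\begin{equation}\label{eq:clip}
(q-y)^2-(b-y)^2+(b-q)^2=8g(b-q)\le8g(b-v).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Apply Lemma~\ref{lem:chain} with $K=\lceil n^\kappa\rceil$ and dyadic scales $\rho\le\gamma$ such that
\[
\gamma^{-p}\asymp\min\{K,n^{p/(p+2)}\},\qquad\rho^{-p}\asymp K(n/K)^{2/k}\asymp n^\theta .
\]
The function $\beta\sqrt{nH_K(\beta)}$ is the larger of two powers of $\beta$, so its maximum on $[\rho,\gamma]$ is at an endpoint. Since $H_K(\rho)\asymp n$, its value at $\rho$ is of order $n\rho\asymp n^{1-\theta/p}$. Its value at $\gamma$ is of order $\sqrt n\,\gamma^{1-p/2}$. This is of order either $n^{p/(p+2)}$ or
\[
\sqrt n\,K^{1/2-1/p}\asymp n\rho\,(n/K)^{2/(pk)-1/2}\le n\rho ,
\]
where we used $pk\ge4$. Hence the right side of \eqref{eq:chain} is at most some $R=\tO(n^{e(\kappa)})$.

For i.i.d.\ data we use the extra square in \eqref{eq:chain}, as in \cite{Win17,HZC23}. Fix $f\in\F$ with risk within $1/n$ of the infimum, and let $D_t=(\hat y_t-y_t)^2-(f(x_t)-y_t)^2$. Then $|D_t|\le\min\{16,\,8|\hat y_t-f(x_t)|\}$. With $\lambda=1/256$, \eqref{eq:chain} gives $\sum_t(D_t+\lambda D_t^2)\le R$. Since $e^{-u-u^2}\le1-u$ for $|u|\le1/2$, the process
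\[
\exp\Big(\lambda\sum_{s\le t}(\E_{s-1}D_s-D_s-\lambda D_s^2)\Big)
\]
is a supermartingale. Therefore $\sum_t\E_{t-1}D_t\le R+256\log n$ with probability at least $1-1/n$. Let $\hat f(x)$ be the average over $t$ of the prediction that would be made on round $t$ at covariate $x$. Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
If $e(\kappa)=p/(p+2)$, use Lemma~\ref{lem:stat}. Otherwise $\theta<\min\{1,p\}$. Suppose that an exponent $a<1-\theta/p$ is attained with budget $\kappa$. Choose $\theta'\in(\theta,\min\{1,p\})$ with $a<1-\theta'/p$. Lemma~\ref{lem:xor} gives an algorithm that detects from $O(m^{1/\theta'}\log m)$ pairs in time $\exp(O(m^{\kappa/\theta'}\log m))$.

For $\delta=\kappa/\theta'<1$, the inequality $1/\theta'<\delta+(1-\delta)k/2$ is equivalent to $\theta'>\theta$. It therefore still holds for a slightly larger $\delta$, and this contradicts the hypothesis.
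\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:poly}}]
Use the notation of Section~\ref{sec:chaining} with $j_*=\lceil\log_2n\rceil$.

\emph{Piecewise affine links.} Take $\gamma=\beta_{j_0}\asymp n^{-2/(3pd+4)}$. Sort the rounds into $D=m_{j_0}^d$ bins according to $(\sigma_{j_0}x_{t,i})_{i\le d}$. Let $n_t$ be the number of earlier rounds in the bin of round $t$, and let a bar denote the average over those rounds. When $n_t=0$ we predict $0$, at a total cost of at most $4D$.

Fix $f\in\F$, and write $f_t=f(x_t)$ and $r_t=y_t-f_t$. The sum $\sum_{n_t\ge1}\frac{n_t}{n_t+1}(r_t-\bar r_t)^2$ equals the sum of squared deviations of the $r_t$ from their final bin means. Since $|r_t|\le3$,
\[
\sum_tr_t^2\ \ge\ \sum_{n_t\ge1}(r_t-\bar r_t)^2-36D\log n .
\]
So it suffices to compete with the sequence $\bar y_t+f_t-\bar f_t$. The coarse part $f^{j_0}$ cancels in this sequence. By Lemma~\ref{lem:incr} with $k=d$, each $f^j-f^{j-1}$ is a tensor $T_j$ with $\|T_j\|_*\le R_j$, evaluated at $c^j_t=(\sigma_jx_{t,i})_{i\le d}$.

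For each $j_0<j\le j_*$ run two copies of the strategy of Lemma~\ref{lem:tensor} with $\ell=1$. The first is shown $c_t^j$ and answers $a^j_t$. Let $b^j_t$ be the average, over earlier rounds $s$ in the bin, of the answer that the second would give to $c_s^j$. Predict
\[
\hat y_t=\Clip\Big(\bar y_t+\sum_jR_j(a_t^j-b_t^j)\Big).
\]
Give $g_t=(y_t-\hat y_t)/4$ to the first copy. Then draw such a round $s$ uniformly, and advance the second copy with the tuple $c_s^j$ and the outcome $-g_t$.

By Lemma~\ref{lem:tensor}, both $\sum_tg_t(T_j(c_t^j)-R_ja_t^j)$ and $\E\sum_t(-g_t)\big(\overline{T_j(c^j)}_t-R_jb^j_t\big)$ are at most $\tO(\sqrt n\,\beta_j^{1-pd/4})$. By \eqref{eq:clip}, the expected regret is $\tO(\gamma^{-pd}+\sqrt n\,\gamma^{1-pd/4})$, which is the stated rate. Finally, average the predictions of $n^3$ independent runs. By convexity and Chebyshev's inequality, the regret of the average exceeds this expectation by at most $1$ with probability $1-O(1/n)$.

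\emph{Smooth links.} We use the sparse grid expansion \cite{BG04}. For $\mathbf j\in\{0,\dots,j_*\}^d$, let $\Delta_{\mathbf j}$ be obtained from $\Phi(h_1^{\mathbf j(1)},\dots,h_d^{\mathbf j(d)})$ by taking a backward difference in each index with $\mathbf j(i)\ge1$. These $O(\log^dn)$ terms sum to $f^{j_*}$. Put $\beta=\prod_i\beta_{\mathbf j(i)}$. Since the mixed derivatives of $\Phi$ are bounded, $|\Delta_{\mathbf j}|\le C\beta$. Moreover, $\Delta_{\mathbf j}$ is a linear combination of the $m\asymp\beta^{-p}$ indicators of the values of $(\sigma_{\mathbf j(i)}x_i)_{i\le d}$.

Run the Vovk--Azoury--Warmuth forecaster on these indicators. With feature vectors $\varphi_t$ and a positive diagonal matrix $\Lambda$, its regret against $w$ is at most
\[
w^\top\Lambda w+4\log\det\Big(I+\Lambda^{-1}\sum_t\varphi_t\varphi_t^\top\Big)
\]
\cite[Theorem 11.8]{CL06}. Let $\Lambda$ equal $\lambda$ on the block $\mathbf j$. By Hadamard's inequality, that block contributes at most $C\lambda m\beta^2+4\min\{m\log(1+n/\lambda),\,n/\lambda\}$. This is $O(m\log n)$ for $\lambda=\beta^{-2}$, and $O(\beta\sqrt{nm})$ for $\lambda=\beta^{-1}\sqrt{n/m}$. We may instead omit the block at cost $O(n\beta)$. For every $\beta$, the best of the three options is $\tO(n^{e(1)})$.
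\end{proof}

\subsection{Budgeted Entropy and the Chaining Technique}\label{sec:chaining}

For $K\ge1$ define the \emph{budgeted entropy}
\[
H_K(\beta)=\max\big\{\beta^{-p},\ K(\beta^{-p}/K)^{k/2}\big\}.
\]
At scales where a net can be listed in time $n^{O(K)}$, this is the ordinary entropy. At finer scales it grows with exponent $pk/2$. The next lemma is the counterpart of Lemma~5 of \cite{RS14}.

\begin{lemma}\label{lem:chain}
Let $\Phi$ be piecewise affine of order $k\ge2$, and let $K\le n$ be a positive integer. Let $\rho=\beta_{j_*}\le\gamma=\beta_{j_0}$ satisfy $\gamma^{-p}=O(K)$ and $\rho^{-p}=O(n)$. There is a deterministic forecaster running in time $n^{O(K)}$ such that, for every sequence and every $f\in\F$,
\begin{equation}\label{eq:chain}
\sum_{t=1}^n\Big[(\hat y_t-y_t)^2-(f(x_t)-y_t)^2+\tfrac14(\hat y_t-f(x_t))^2\Big]
\le\tO\Big(\gamma^{-p}+n\rho+\max_{\rho\le\beta\le\gamma}\beta\sqrt{nH_K(\beta)}\Big).
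\end{equation}
\end{lemma}

The chain is built as follows. Given the finest level $j_*$, set $\sigma_{j_*}=\pi_{j_*}$ and $\sigma_{j-1}=\pi_{j-1}\circ\sigma_j$. Then $\sigma_j$ moves points by at most $2\beta_j$. For $f=\Phi(h_1,\dots,h_d)$ put
\[
h_i^j(x)=\beta_j\lfloor h_i(\sigma_jx)/\beta_j\rfloor,\qquad f^j=\Phi(h_1^j,\dots,h_d^j).
\]
We have $|h_i^j-h_i|\le3\beta_j$ and $|f^j-f|\le C\beta_j$. Both $h_i^j$ and $h_i^{j-1}$ are functions of $\sigma_jx\in Z_j$. They take values in $\beta_j\mathbb Z\cap[-1,1]$ and differ by at most $9\beta_j$.

A \emph{tensor} is a function on $[m]^k$. For vectors $z^1,\dots,z^k\in[-1,1]^m$ write $z[c]=\prod_iz^i_{c(i)}$. Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of these product tensors. In this norm, the links of the chain are nearly as small as they are in the supremum norm.

\begin{lemma}\label{lem:incr}
Let $\phi$ be piecewise affine on $[-1,1]^k$. Let $u_i,u_i':[m]\to\beta_j\mathbb Z\cap[-1,1]$ satisfy $|u_i-u_i'|\le9\beta_j$, and write $u(c)=(u_i(c(i)))_{i\le k}$. Then the tensor $T(c)=\phi(u'(c))-\phi(u(c))$ satisfies
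\[
\|T\|_*\le R_j:=C\beta_j(j+1)^C ,
\]
where $C$ depends only on $\phi$.
\end{lemma}

The links are learned in the following \emph{linear game}. On round $t$ the learner receives side information, announces $a_t\in\R$, and then observes an arbitrary $g_t\in[-1,1]$. The main technical statement of the paper concerns this game.

\begin{lemma}\label{lem:tensor}
Let $k\ge2$, let $1\le\ell\le m$ be integers, and put $H=\ell(m/\ell)^{k/2}$. Suppose the side information is a tuple $c_t\in[m]^k$. There is a deterministic strategy running in time $(2m)^{O(\ell)}n^{O(1)}$ such that, for all sequences and all tensors with $\|T\|_*\le1$,
\[
\sum_{t=1}^ng_t\big(T(c_t)-a_t\big)\le C\log(2n)\sqrt{nH\log(2m)} .
\]
The constants depend only on $k$.
\end{lemma}

\section{Further Examples}

The optimality claims in the first two examples assume the planted XOR hypothesis.

\begin{example}[Maxima and rectified additive models]
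Let $Z=[0,1]$, so that $p=1$. The links $\max_iu_i$ and $(\frac1d\sum_iu_i)_+$ have order $d$. For $d\ge4$,
\[
e(\kappa)=\max\{1/3,\ (1-\kappa)(1-2/d)\}.
\]
In polynomial time these classes have the same exponent as all Lipschitz functions of $d/2$ variables. For $d=10$ that exponent is $4/5$, and reaching $1/3$ takes budget $7/12$. With a logistic link in place of the rectifier, regret $\tO(n^{1/3})$ is attained in polynomial time.
\end{example}

\begin{example}[Nearly parametric classes]
Let $Z$ be a Cantor set of small dimension $p$, and let $\Phi$ be the maximum of $d$ inputs with $pd$ large. The minimax exponent $p/(p+2)$ is close to $0$, while the polynomial-time exponent $1-2/(pd)$ is close to $1$.
\end{example}

\begin{example}[Pairwise interactions]
If $k=2$ and $p\ge2$, then $e(0)=e(1)$. The class need not be convex, yet Theorem~\ref{thm:upper} attains its minimax exponent in polynomial time.
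\end{example}

\section{Lower Bounds}\label{sec:lower}

In both lower bounds the responses are $y_t=c_0+b_t$, where $c_0\in[-1,1]$ is a constant and $b_t$ is a sign. Define the \emph{gain} of predictions $c_0+u_t$ over the constant prediction $c_0$ as $\sum_t(2b_tu_t-u_t^2)$. This is the offset process of \cite{RS14}. Suppose that each $b_t$ is a fair sign, independent of $u_t$ and of the past. Since $\cosh u\le e^{u^2/2}$, the exponential of half the gain has mean at most one, and so
\begin{equation}\label{eq:null}
\mathbb P(\text{gain}\ge r)\le e^{-r/2}.
\end{equation}

The first lemma is classical in substance and does not involve running time.

\begin{lemma}\label{lem:stat}
Let $\Phi$ be piecewise affine and not constant. No forecaster attains an exponent below $e(1)$, and no estimator attains an exponent below $p/(p+2)$.
\end{lemma}

For the computational bound we need a $k$-fold interaction whose strength is linear in the size of the perturbation. A perturbation of size $\lambda$ produces an interaction of strength $O(\lambda^k)$ in a smooth link. A piecewise affine link always has a point at which the strength is of order $\lambda$.

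\begin{lemma}\label{lem:gadget}
Let $\Phi$ be piecewise affine with $\Phi_{[k]}\not\equiv0$, and let $\phi(u)=\Phi(u,0)$ on $[-1,1]^k$. There are a rational point $u^0$, numbers $v_i(\pm1)$, and a function $\psi:\{\pm1\}^k\to\R$ with the following properties. For all $\lambda\in[0,1]$ and $s\in\{\pm1\}^k$, the point $u^0+\lambda(v_i(s_i))_i$ lies in the cube, and $\phi$ equals $\phi(u^0)+\lambda\psi(s)$ there. Moreover, $\sum_s\psi(s)\prod_is_i>0$.
\end{lemma}

\begin{lemma}\label{lem:xor}
Let $\Phi$ be piecewise affine of order $k\ge3$, and let $0<\theta'<\min\{1,p\}$. Suppose that a forecaster or an estimator with running time $T(n)$ attains an exponent below $1-\theta'/p$. Put $n=\lceil m^{1/\theta'}\rceil$. Then planted $k$-XOR can be detected from $2n\lceil\log m\rceil$ pairs in time $n^{O(1)}T(n)$.
\end{lemma}

\section{Relaxations and Algorithms}\label{sec:alg}

The recipe of \cite{RS14} predicts with the difference between the values of a relaxation at the two extreme outcomes. We apply it to a matrix version of the offset process. The potential is familiar from matrix concentration \cite{Tro12} and was used for online matrix prediction in \cite{FRS18}. Write $W(X)=\log\tr e^X$.

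\begin{lemma}\label{lem:matrix}
In the linear game, let the side information be a symmetric $D\times D$ matrix $M_t$. Put $X_t=\sum_{s\le t}(g_sM_s-M_s^2/2)$, and play
\[
a_t=\tfrac12\big[W(X_{t-1}+M_t-M_t^2/2)-W(X_{t-1}-M_t-M_t^2/2)\big].
\]
Then, for every unit vector $w$,
\[
\sum_tg_t(w^\top M_tw-a_t)\le\log D+\tfrac12\sum_t\|M_tw\|^2 .
\]
\end{lemma}

The variance term is measured on the comparator $w$ alone, so no bound on the operator norm of $\sum_tM_t^2$ is needed. This matters because an adversary controls that norm.

Next we lift multilinear forms to matrices, following the bosonic form of the Kikuchi construction \cite{Has20}. Let $P$ be a multilinear form with arguments in $\R^m$, indexed by a set of \emph{slots} $\mathsf A\sqcup\mathsf B$. Let $z$ assign a vector in $\{\pm1\}^m$ to each slot. For a set $Q$ of slots and $v\in[m]^Q$, let $P(e_v;z)$ be the value of $P$ when each slot $\nu\in Q$ holds the basis vector $e_{v(\nu)}$ and the other slots are filled from $z$. Put
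\[
\|\partial_QP(z)\|^2=\sum_{v\in[m]^Q}P(e_v;z)^2 .
\]

\begin{lemma}\label{lem:forms}
Let the side information be such a form $P_t$, with at most $2k$ slots. Let $1\le\ell\le m$, $s=m/\ell$ and $\eta>0$. There is a strategy that uses matrices of dimension at most $2m^{2k\ell}$ and satisfies, for all $z$,
\[
\sum_tg_t\big(P_t(z)-a_t\big)\le\frac{2k\ell\log(2m)}\eta+\frac\eta2\sum_t\ \sum_{Q\subseteq\mathsf A\text{ or }Q\subseteq\mathsf B}s^{|Q|}\|\partial_QP_t(z)\|^2 .
\]
\end{lemma}

For even $k$, Lemma~\ref{lem:tensor} follows by taking $P_t(z)=z[c_t]$ and splitting the slots evenly. For odd $k$ no even split exists. We then apply the lemma to squares of partial sums, and bound the resulting variance terms by a recursion.

\subsection{The forecaster}

The forecaster of Lemma~\ref{lem:chain} has two levels, as in \cite{CL99,GG15}. The upper level uses a multiplicative update in the style of \cite{CMS07}.\footnote{We describe the algorithms in exact arithmetic. All matrices and multipliers have norm $n^{O(1)}$, and $W$ is $1$-Lipschitz in the operator norm. So each $a_t$ can be computed to accuracy $n^{-C}$ within the stated time. The lemmas hold for every sequence $(g_t)$, so such errors change the regret bounds by $O(1)$.}

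\begin{enumerate}
\item Let $\cN$ be the set of functions $x\mapsto\Phi(u_1(\sigma_{j_0}x_1),\dots,u_d(\sigma_{j_0}x_d))$, where the $u_i$ range over all maps $Z_{j_0}\to\gamma\mathbb Z\cap[-1,1]$. Each $f_0\in\cN$ is an expert, with initial weight $1$.
\item Each expert runs one copy of the strategy of Lemma~\ref{lem:tensor} for every level $j_0<j\le j_*$ and every $S\subseteq[d]$ of size $k$. The copy has $m=m_j$ and $\ell=\min\{K,m_j\}$. It is shown the tuple $(\sigma_jx_{t,i})_{i\in S}$ and answers $a_t^{j,S}$.
\item The expert $f_0$ predicts $q_t=\Clip\big(f_0(x_t)+\sum_{j,S}R_ja_t^{j,S}\big)$. The forecast $\hat y_t$ is the weighted mean of these predictions.
\item Once $y_t$ is known, each expert gives $g_t=(y_t-q_t)/4$ to its copies. Its weight is multiplied by $1+(y_t-\hat y_t)(q_t-\hat y_t)/64$.
\end{enumerate}

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:matrix}}]
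The function $\omega(g)=W(X_{t-1}+gM_t-M_t^2/2)$ is convex, so
\[
W(X_t)=\omega(g_t)\le\tfrac12(\omega(1)+\omega(-1))+g_ta_t .
\]
By concavity of the logarithm and the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$,
\[
\tfrac12(\omega(1)+\omega(-1))\le\log\tr\big(e^{X_{t-1}}\cosh(M_t)e^{-M_t^2/2}\big)\le W(X_{t-1}).
\]
Summing over $t$ gives $w^\top X_nw\le W(X_n)\le\log D+\sum_tg_ta_t$, which is the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:forms}}]
For $u\in\R^m$ define a linear map $E(u):(\R^m)^{\otimes(\ell-1)}\to(\R^m)^{\otimes\ell}$ as follows: insert $u$ as a new tensor factor, average over the $\ell$ possible positions, and multiply by $\sqrt m$. For a sign vector $z$ and the unit vector $\bar z=z/\sqrt m$, direct computation gives
\begin{align}
E(u)^\top\bar z^{\otimes\ell}&=\langle u,z\rangle\,\bar z^{\otimes(\ell-1)},\label{eq:E1}\\
\big\langle E(u)\bar z^{\otimes(\ell-1)},E(u')\bar z^{\otimes(\ell-1)}\big\rangle&=s\langle u,u'\rangle+(1-1/\ell)\langle u,z\rangle\langle u',z\rangle.\label{eq:E2}
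\end{align}
To a form $P$ associate the rectangular matrix
\[
G=\sum_{v\in[m]^{\mathsf A\cup\mathsf B}}P(e_v)\ \bigotimes_{\nu\in\mathsf A}E(e_{v(\nu)})\otimes\bigotimes_{\nu\in\mathsf B}E(e_{v(\nu)})^\top .
\]
To an assignment $z=(z_\nu)$ associate the unit vectors
\[
\xi=\bigotimes_{\nu\in\mathsf A}\bar z_\nu^{\otimes(\ell-1)}\otimes\bigotimes_{\nu\in\mathsf B}\bar z_\nu^{\otimes\ell},\qquad
\zeta=\bigotimes_{\nu\in\mathsf A}\bar z_\nu^{\otimes\ell}\otimes\bigotimes_{\nu\in\mathsf B}\bar z_\nu^{\otimes(\ell-1)} .
\]
By \eqref{eq:E1}, $\zeta^\top G\xi=P(z)$. Let $b$ be the vector with entries $P(e_v;z)$, $v\in[m]^{\mathsf A}$. By \eqref{eq:E1} and \eqref{eq:E2}, $\|G\xi\|^2=b^\top(\bigotimes_{\nu\in\mathsf A}\Gamma_\nu)b$ for matrices with $0\preceq\Gamma_\nu\preceq sI+z_\nu z_\nu^\top$. Tensor products preserve the order of positive semidefinite matrices. Expanding the product of the upper bounds gives
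\[
\|G\xi\|^2\le\sum_{Q\subseteq\mathsf A}s^{|Q|}\|\partial_QP(z)\|^2 .
\]
The same bound holds for $\|G^\top\zeta\|^2$, with $\mathsf B$ in place of $\mathsf A$.

Let $G_t$ be the matrix of $P_t$. Apply Lemma~\ref{lem:matrix} with
\[
M_t=\eta\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix},\qquad w=\frac1{\sqrt2}\begin{pmatrix}\zeta\\ \xi\end{pmatrix}.
\]
Then $w^\top M_tw=\eta P_t(z)$ and $\|M_tw\|^2=\frac{\eta^2}2(\|G_t\xi\|^2+\|G_t^\top\zeta\|^2)$. Divide the moves and the inequality by $\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tensor}}]
By convexity and multilinearity, it suffices to treat $T(c)=z[c]$ with sign vectors $z^1,\dots,z^k$. If $n\le H$, play $a_t=0$. Otherwise put $s=m/\ell$, $r=\lfloor k/2\rfloor$, and
\[
\tau_i=\Big\lceil\frac{n}{\ell s^{\min(i,r)}}\Big\rceil\le\frac{2n}{\ell s^{\min(i,r)}},\qquad b_i=n\,s^{(k/2-i)_+}\qquad(1\le i\le k).
\]
We write $\Lin$ for any sum $\sum_tg_ta_t$ in which $a_t$ does not depend on $z$ and is computed before $g_t$ is revealed. A linear combination of such sums with fixed coefficients is again such a sum. We must bound $\sum_tg_tz[c_t]$ by $\Lin$ plus the stated error.

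\emph{Step 1: groups.} We use an online form of the regularity decomposition of \cite{GKM22}. Call a set $J\subseteq[k]$ with $2\le|J|\le r$ \emph{heavy} on round $t$ if at least $\tau_{|J|}$ earlier tuples agree with $c_t$ on $J$. The \emph{type} of round $t$ is a heavy set of maximal size, with ties broken by a fixed rule. If no set is heavy, the type is $\{1\}$. There are at most $2^k$ types, and we treat them separately. From now on, fix a type $J$ and consider only rounds of that type.

For each value of $c_t|_J$, cut the rounds with that value, in order of arrival, into \emph{groups} of $\tau_{|J|}$ rounds. There are at most $n/\tau_{|J|}\le\ell s^{|J|}$ complete groups, and at most one incomplete group per value. The number of values is at most $n/\tau_{|J|}$ if $|J|\ge2$, and at most $m=\ell s$ if $|J|=1$. So the number of groups is at most $N=2\ell s^{|J|}$.

We claim that for every $I\supseteq J$,
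\begin{equation}\label{eq:degree}
\text{a group contains at most $\tau_{|I|}$ rounds with any given value of $c_t|_I$.}
\end{equation}
If $\min(|I|,r)=|J|$, this is the bound on the size of a group. Otherwise choose $I'\subseteq I$ of size $\min(|I|,r)>|J|$. The set $I'$ is not heavy on any round of type $J$. Hence at most $\tau_{|I'|}=\tau_{|I|}$ such rounds share a value of $c_t|_{I'}$, which proves \eqref{eq:degree}.

\emph{Step 2: sums of squares.} Let $L=\lceil\log_2(2n)\rceil$. For $0\le h\le L$, cut each group into consecutive \emph{blocks of height $h$}. Each has $2^h$ rounds, except that the last may be shorter. For $I\supseteq J$ define
\[
\Psi_{I,h}=\sum_{U\text{ of height }h}\ \sum_{v\in[m]^I}\Big(\sum_{t\in U,\ c_t|_I=v}g_tz[c_t]\Big)^2,\qquad
\Theta_h=\sum_{I\supseteq J}\frac{\Psi_{I,h}}{b_{|I|}} .
\]
Since $\Psi_{I,0}\le n\le b_{|I|}$, we have $\Theta_0\le2^k$.

Fix $I$ and $h<L$, and write $i=|I|$. Each block of height $h+1$ consists of at most two blocks of height $h$. If $t$ lies in the second of these, let $U(t)$ be the first, and define
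\[
P_t(z,z')=\prod_{\nu\notin I}z^\nu_{c_t(\nu)}\sum_{t'\in U(t),\ c_{t'}|_I=c_t|_I}g_{t'}\prod_{\nu\notin I}z'^{\,\nu}_{c_{t'}(\nu)} .
\]
For all other rounds put $P_t=0$. This form is known before $g_t$ is revealed. It has one unprimed and one primed slot for each $\nu\notin I$. Expand the squares, and note that the factors indexed by $I$ multiply to one in each cross term. This gives
\begin{equation}\label{eq:cross}
\Psi_{I,h+1}=\Psi_{I,h}+2\sum_tg_tP_t(z,z).
\end{equation}

\emph{Step 3: the variance terms.} Since $k-i\le2r$, we can split $[k]\setminus I$ into sets $I_1,I_2$ of size at most $r$. Let $\mathsf A$ consist of the unprimed slots of $I_1$ and the primed slots of $I_2$, and let $\mathsf B$ consist of the remaining slots. Suppose $Q\subseteq\mathsf A$ or $Q\subseteq\mathsf B$. Let $Q_1$ and $Q_2$ be the sets of indices of its unprimed and primed slots, with sizes $q_1$ and $q_2$. They are disjoint subsets of $[k]\setminus I$, so
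\[
q_1+q_2\le k-i,\qquad q_1\le k/2 .
\]
In $\|\partial_QP_t(z,z)\|^2$, the unprimed factor equals $\pm1$ for exactly one choice of basis vectors and vanishes for the others. What remains is the part of $\Psi_{I\cup Q_2,h}$ that comes from the block $U(t)$ and from the values that extend $c_t|_I$. By \eqref{eq:degree}, each such part occurs for at most $\tau_i$ rounds $t$. Therefore
\[
\sum_t\|\partial_QP_t(z,z)\|^2\le\tau_i\Psi_{I\cup Q_2,h}\le\tau_i\,b_{i+q_2}\Theta_h .
\]
Now $\ell\tau_is^{q_1+q_2}b_{i+q_2}\le2n^2s^{\mu}$, where
\[
\mu=\max\{q_1+q_2,\ q_1+k/2-i\}-\min(i,r)\le k-i-\min(i,r).
\]
The right side equals $k-2i$ if $i\le r$, and it is at most $0$ if $i>r$. In both cases $n^2s^\mu\le b_i^2$. There are at most $2^k$ sets $Q$, so
\begin{equation}\label{eq:var}
\sum_t\sum_Qs^{|Q|}\|\partial_QP_t(z,z)\|^2\le2^{k+1}\frac{b_i^2}{\ell}\,\Theta_h .
\end{equation}

\emph{Step 4: the recursion.} Apply Lemma~\ref{lem:forms} with $\eta=\ell/(Lb_i)$. By \eqref{eq:cross} and \eqref{eq:var},
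\[
\frac{\Psi_{I,h+1}}{b_i}\le\frac{\Psi_{I,h}}{b_i}+\Lin+4kL\log(2m)+\frac{2^{k+1}}L\Theta_h .
\]
Summing over $I$ gives $\Theta_{h+1}\le(1+C/L)\Theta_h+CL\log(2m)+\Lin$. After $L$ iterations,
\[
\Theta_L\le CL^2\log(2m)+\Lin .
\]
The blocks of height $L$ are the groups, so $\Psi_{J,L}$ is the sum of the squares of the group sums. For any $\lambda>0$, the inequality $u\le\lambda+u^2/(4\lambda)$ gives
\[
\sum_{t\text{ of type }J}g_tz[c_t]\le\lambda N+\frac{b_{|J|}\Theta_L}{4\lambda}\le\lambda N+\frac{Cb_{|J|}L^2\log(2m)}{\lambda}+\Lin .
\]
Since $|J|\le k/2$, we have $Nb_{|J|}=2nH$. The choice $\lambda=L\sqrt{b_{|J|}\log(2m)/N}$ does not depend on the data and gives the stated bound. The strategy runs $O(\log(2n))$ copies of the strategy of Lemma~\ref{lem:forms}, which gives the running time.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:incr}}]
Write $\beta=\beta_j$. Let $\|\cdot\|_{\mathbb C}$ be the norm whose unit ball is the convex hull of the product tensors with complex factors of modulus at most one. It is submultiplicative under entrywise products. Splitting each factor into real and imaginary parts shows that $\|T\|_*\le2^k\|T\|_{\mathbb C}$ for real $T$.

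For a cell $\Omega$, let $w_\Omega$ be the gradient of an affine function that agrees with $\phi$ on $\Omega$. Cells are convex, so a segment meets each of them in an interval. Integrating along the segment from $u(c)$ to $u'(c)$ gives
\[
T(c)=\beta\sum_{\delta\in\{-9,\dots,9\}^k}\sum_\Omega\langle w_\Omega,\delta\rangle\int_0^1\mathbf 1\{u'(c)-u(c)=\beta\delta\}\,\mathbf 1\{u(c)+\tau\beta\delta\in\Omega\}\,d\tau .
\]
The first indicator is a product tensor. Where it is nonzero, the point $u(c)+\tau\beta\delta$ lies in the cube. So the second indicator can be replaced by a product of $q$ indicators, each prescribing the sign of one $A_\nu$ at that point. It suffices to show that each of these has norm $O(j+1)$, uniformly in $\tau$ and $\delta$.

Scale $A_\nu$ so that its gradient $a$ is an integer vector. For fixed $\tau$ and $\delta$, the condition says that the integer $\langle a,u(c)\rangle/\beta$ lies in a certain interval. This integer belongs to $[-M,M]$, where $M=\|a\|_1/\beta$. Expand the indicator of the interval in characters modulo $2M+1$. The coefficient at frequency $\omega\in[-M,M]$ has modulus at most $\min\{1,1/(2|\omega|)\}$, so the moduli sum to $O(j+1)$. A character evaluated at $\sum_ia_iu_i(c(i))/\beta$ is a product tensor whose factors have modulus one. This proves the claim.
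\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
We analyze the forecaster of Section~\ref{sec:alg}. We have $\log|\cN|\le dm_{j_0}\log(2/\gamma+1)=O(\gamma^{-p}\log n)$ and $m_j=O(n)$ for $j\le j_*$. So the running time is $n^{O(K)}$.

Fix $f\in\F$, and consider the expert $f_0=f^{j_0}$. By \eqref{eq:anova} and Lemma~\ref{lem:incr},
\[
f(x_t)=f_0(x_t)+\sum_{j,S}T_{j,S}\big((\sigma_jx_{t,i})_{i\in S}\big)+O(\rho),\qquad\|T_{j,S}\|_*\le R_j .
\]
The copy $(j,S)$ has $H\asymp H_K(\beta_j)$. By \eqref{eq:clip} and Lemma~\ref{lem:tensor},
\begin{equation}\label{eq:inner}
\sum_t\big[(q_t-y_t)^2-(f(x_t)-y_t)^2+(f(x_t)-q_t)^2\big]\le\tO\Big(n\rho+\max_{\rho\le\beta\le\gamma}\beta\sqrt{nH_K(\beta)}\Big).
\end{equation}

Let $r_t=2(y_t-\hat y_t)(q_t-\hat y_t)$, so that $|r_t|\le8|q_t-\hat y_t|\le32$. The weight of the expert is multiplied by $1+r_t/128$. All weights stay positive, and their total does not change, because $\hat y_t$ is the weighted mean. Hence $\sum_t\log(1+r_t/128)\le\log|\cN|$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
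\[
\sum_t\big[r_t-\tfrac12(q_t-\hat y_t)^2\big]\le128\log|\cN| .
\]
By \eqref{eq:identity}, the left side equals $\sum_t[(\hat y_t-y_t)^2-(q_t-y_t)^2+\frac12(q_t-\hat y_t)^2]$. Add this inequality to \eqref{eq:inner}, and use $\frac12(q_t-\hat y_t)^2+(f(x_t)-q_t)^2\ge\frac14(\hat y_t-f(x_t))^2$.
\end{proof}

In the remaining proofs we use a standard extension fact. Any function from a $\beta$-separated subset of $Z$ to an interval of length at most $\beta$ extends to a $1$-Lipschitz function from $Z$ to the same interval.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stat}}]
There is an axis-parallel segment on which $\Phi$ is affine and not constant. Let $c_0$ be its value at the midpoint. For every $m$, there are then $m$ covariates on which $\F$ realizes the values $c_0+\lambda z$ for all $z\in\{\pm1\}^m$ and all $0\le\lambda\le cm^{-1/p}$.

For forecasters we follow the block argument of \cite{RS14}. Cycle through these covariates, with fair signs $b_t$. Let $z_i$ be the sign of the sum of the $b_t$ at covariate $i$. By the inequalities of Khintchine and Chebyshev, this comparator has gain at least $c'\lambda\sqrt{nm}-n\lambda^2$, with probability tending to one as $m\to\infty$ with $m\le n$. By \eqref{eq:null}, the gain of the forecaster is below $5$ with probability at least $0.9$. Let $\lambda$ be a small multiple of $m^{-1/p}$. The choices $m=\lceil n^{p/(p+2)}\rceil$ and $m=n$ give regret of order $n^{p/(p+2)}$ and $n^{1-1/p}$, respectively, with probability at least $0.8$.

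For estimators, let $X$ be uniform on the $m=\lceil n^{p/(p+2)}\rceil$ covariates, and let $Y\in\{c_0\pm1\}$ have conditional mean $c_0+\lambda z_X$. The excess risk is then the squared $L_2$ distance to this mean. The Varshamov--Gilbert bound gives $2^{m/8}$ vectors $z$ whose means are at pairwise squared distance at least $\lambda^2/2$. The divergences between the laws of the samples are $O(n\lambda^2)$, a small multiple of $m$. By Fano's inequality \cite[Chapter 2]{Tsy09}, for some $z$ the excess risk is at least $\lambda^2/8\asymp n^{-2/(p+2)}$ with probability at least $1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gadget}}]
Up to sign, $\Phi_{[k]}(u)$ is the alternating sum of $\phi$ over the vertices of the box with opposite corners $0$ and $u$. So some box has a nonzero alternating sum. This sum is additive when a box is bisected in every coordinate. Hence there are nested boxes with nonzero alternating sums that shrink to a point $u^*$.

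Let $V$ be a relatively open convex neighborhood of $u^*$ in the cube on which each $A_\nu$ with $A_\nu(u^*)\ne0$ keeps its sign. The points of the cube at which all the other $A_\nu$ vanish form a rational polytope containing $u^*$. Choose a rational point $u^0\in V$ in this polytope. For any $u\in V$, every $A_\nu$ has constant sign on the half-open segment $(u^0,u]$. So $\phi$ is affine on that segment, and by continuity on $[u^0,u]$.

Take one of the nested boxes that lies in $V$, and write its $i$-th side as $[u^0_i+v_i(-1),\,u_i^0+v_i(1)]$. Put $\psi(s)=\phi(u^0+(v_i(s_i))_i)-\phi(u^0)$. The first assertion follows, and $\sum_s\psi(s)\prod_is_i\ne0$. If this sum is negative, exchange $v_1(1)$ and $v_1(-1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:xor}}]
Relabel the coordinates so that Lemma~\ref{lem:gadget} applies, and put $c_0=\phi(u^0)$, a rational number. Let $j$ be the first level with $m_j\ge m$, and write $\beta=\beta_j\asymp m^{-1/p}$. Then $n\beta\asymp n^{1-\theta'/p}$ grows as a positive power of $m$. Identify $[m]$ with a subset of $Z_j$. Turn a pair $(c,b)$ into the example with $y=c_0+b$ and $x_i=c(i)$ for $i\le k$. The other coordinates of $x$ are fixed arbitrarily.

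Consider the planted law, and condition on a vector $z$ with $|\sum_iz_i|\le m^{2/3}$. This event has probability tending to one. The examples are now i.i.d. For $i\le k$ define $h_i(a)=u_i^0+\frac\beta2v_i(z_a)$ on $[m]$, and extend it to a $1$-Lipschitz function on $Z$. For $i>k$ put $h_i=0$. The resulting $f\in\F$ equals $c_0+\frac\beta2\psi(s)$ at the example, where $s=(z_{c(i)})_{i\le k}$. As $m\to\infty$, the law of $s$ tends to the uniform law, uniformly over such $z$. Also $\E[b\mid c]=\frac12\prod_is_i$. So the expected gain of $f$ on one example is
\[
\tfrac\beta2\,\E\Big[\psi(s)\prod_is_i\Big]-O(\beta^2)\ge c_1\beta
\]
for a constant $c_1>0$ and all large $m$.

Split the examples into $\lceil\log m\rceil$ batches of size $2n$. We compute a gain on each batch.

Given a forecaster, run it on $n$ examples of the batch and record its gain. The gain of $f$ is a sum of independent terms of size $O(\beta)$, so it is at least $c_1n\beta/2$ with probability $1-o(1)$. The regret is $o(n\beta)$ with probability at least $2/3$. Hence the recorded gain is at least $c_1n\beta/8$ with probability at least $1/2$.

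Given an estimator, train it on $n$ examples, and let $u=\hat f(x)-c_0\in[-3,3]$ at a fresh example. With probability at least $2/3$ the excess risk is $o(\beta)$, and then $G:=\E[2bu-u^2]\ge c_1\beta/2$. Record the gain of the predictions $c_0+u/2$ on the other $n$ examples. Each term $w=bu-u^2/4$ satisfies
\[
\E w=G/2+\E u^2/4\ge c_1\beta/4,\qquad\E w^2\le4\E u^2\le16\,\E w .
\]
By Chebyshev's inequality, the sum is at least $n\E w/2$ except with probability $O(1/(n\beta))$. So again the recorded gain is at least $c_1n\beta/8$ with probability at least $1/2$.

Declare the instance planted if some batch has gain at least $c_1n\beta/8$. Under the planted law the batches are independent given $z$, so this happens with probability tending to one. Under the null law, \eqref{eq:null} bounds its probability by $\lceil\log m\rceil e^{-c_1n\beta/16}$, which tends to zero.
\end{proof}

\end{document}
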